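# NECESSARY AND SUFFICIENT CONDITIONS FOR STABLE UNIQUENESS IN LINEAR SEMI-INFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the linear semi-infinite optimization (LSIO) problems whose optimal solution remains strongly unique, and those whose optimal solution remains unique, under all sufficiently small uniform perturbations of the data. The index set is arbitrary and no boundedness is assumed. This extends the theorem of Helbig and Todorov for bounded gradients and completes the partial results of Goberna, Todorov and Vera de Serio for unbounded ones. Both criteria involve only the nominal data, through the almost active constraints and the convex set $C$ of points at which the constraint violations are bounded. We also compute the radius of strong uniqueness under perturbations of the cost and the right-hand side. If $C$ has countably many faces, the two kinds of stability coincide and, given at least as many constraints as variables, a solvable problem is a limit of stably strongly unique ones. If $C$ is polyhedral near the solution, or the feasible set has dimension at most two, stable strong uniqueness is equivalent to the strong Slater condition together with a test at the solution alone. That test can fail in dimension three.

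**Key words.** Linear semi-infinite optimization, stable uniqueness, strong uniqueness, Nürnberger condition, generic properties.

**Mathematics Subject Classification.** 90C34, 90C31, 90C05.

## 1 Introduction

We study the linear semi-infinite optimization (LSIO) problem

$$\pi:\ \operatorname{Inf}\ c'x\quad\text{s.t.}\quad a_t'x\ge b_t,\ t\in T, \tag{1}$$

with $x\in\mathbb R^n$, an arbitrary nonempty index set $T$, and arbitrary coefficients. The triples $\pi=(a,b,c)$ form a space $\Pi$, endowed with the topology of uniform convergence. Let $\Pi_U$ and $\Pi_{SU}$ be the sets of problems with a unique and with a strongly unique optimal solution. Our purpose is to determine $\operatorname{int}\Pi_U$ and $\operatorname{int}\Pi_{SU}$.

Nürnberger (1985, [12]) characterized stable strong uniqueness for continuous problems and continuous perturbations. Cánovas, Klatte, López and Parra (2007, [1, Theorem 16]) showed, also for continuous problems, that his condition characterizes both stable uniqueness and stable strong uniqueness when only $b$ and $c$ vary. Helbig and Todorov (1998, [11, Theorem 4.1]) allowed any $T$, but required $\{a_t,\ t\in T\}$ to be bounded. Under the strong Slater condition, they proved that both kinds of stability are equivalent to an extended Nürnberger condition (ENC). For the same bounded class, Goberna, López and Todorov (2003, [7]) proved that strong uniqueness holds on an open and dense subset of the solvable problems.

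The closest work is that of Goberna, Todorov and Vera de Serio (2012, [8]). They showed that, for unbounded gradients, ENC is neither necessary nor sufficient and the two interiors differ. They gave sufficient conditions for stable strong uniqueness by rescaling the constraints, together with an example where these are not necessary. They also settled stable strong uniqueness when the feasible set is locally constant. To our knowledge, neither interior has been characterized in general.

We characterize both, with no restriction on the data. The additional object needed is the convex set

$$C=\Big\{x:\inf_{t\in T}(a_t'x-b_t)>-\infty\Big\}.$$

It acts as a hidden constraint that no perturbation of finite size can move. For consistent problems with bounded gradients it is the whole space. Nürnberger's condition has a geometric form ($c$ is interior to certain cones) and an algebraic form (certain gradients are independent). Once $C$ is taken into account, the two forms cease to be equivalent. Together with the strong Slater condition, the geometric one characterizes $\operatorname{int}\Pi_{SU}$ (Theorem 4.2) and the algebraic one characterizes $\operatorname{int}\Pi_U$ (Theorem 5.2).

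Section 2 fixes the notation, and Section 3 develops optimality conditions involving $C$. Section 4 treats strong uniqueness, including its exact radius under perturbations of $(b,c)$. Section 5 treats uniqueness and shows that the two notions of stability agree when $C$ has countably many faces. Section 6 gives a test at the solution alone, valid if $C$ is polyhedral there or the feasible set has dimension at most two, and shows its limits. Section 7 extends the generic result of [7] to sets $C$ with countably many faces and characterizes the problems with a locally constant feasible set.

## 2 Preliminaries

We follow the notation of [8]. The Chebyshev norm is $\|\cdot\|$, its dual is $\|\cdot\|_1$, and

$$d(\pi_1,\pi)=\max\Big\{\|c^1-c\|,\ \sup_{t\in T}\|(a_t^1,b_t^1)-(a_t,b_t)\|\Big\}.$$

Objects associated with $\pi_1$ carry the index 1. A perturbation is *canonical* if $a^1=a$. Distances to sets and closed balls $B(c;\varepsilon)$ refer to $\|\cdot\|$. We put $\operatorname{dist}(c,\emptyset)=\inf\emptyset=+\infty$ and $\operatorname{cone}\emptyset=\{0\}$.

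For a convex set $X$, $D(X;x)$ is the cone of feasible directions at $x$ and $\operatorname{ri}X$ is the relative interior. The positive polar of a cone $X$ is $X^0$. Standard facts of convex analysis are taken from [13]. Since balls are connected, every convex set $X$ satisfies

$$\operatorname{dist}(c,X)\le\varepsilon<\operatorname{dist}(c,\operatorname{bd}X)\ \Longrightarrow\ B(c;\varepsilon)\subset X. \tag{2}$$

The feasible and optimal sets of $\pi$ are $F$ and $F^*$. A point $\bar x\in F$ is a *strongly unique* solution if, for some $\alpha>0$, $c'(y-\bar x)\ge\alpha\|y-\bar x\|_1$ for all $y\in F$. Thus $\bar x$ is optimal if and only if $c\in D(F;\bar x)^0$, and strongly unique if and only if $c\in\operatorname{int}D(F;\bar x)^0$.

We write

$$s_t(x)=a_t'x-b_t,\qquad s(x)=\inf_{t\in T}s_t(x),\qquad T_\varepsilon(x)=\{t\in T:s_t(x)\le\varepsilon\}.$$

The function $s$ is concave, and

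$$|s_t^1(x)-s_t(x)|\le d(\pi_1,\pi)(1+\|x\|_1). \tag{3}$$

The *strong Slater condition* (SSC) means that $\sigma:=\sup_x s(x)>0$. By (3), it is an open property. It holds whenever all small canonical perturbations are consistent, as one sees by adding a constant to $b$.

The next lemma is known (see [2] and [6, Chapter 10]). We include its short proof.

**Lemma 2.1** *Let $\pi$ satisfy SSC, with $F^*=\{\bar x\}$, and let $\varepsilon>0$. Then $\emptyset\ne F_1^*\subset B(\bar x;\varepsilon)$ for all $\pi_1$ close enough to $\pi$.*

**Proof.** Let $\pi_r\to\pi$ and $s(\hat x)>0$. Each point of $]\bar x,\hat x]$ belongs to $F_r$ for large $r$, so there are $y_r\in F_r$ with $y_r\to\bar x$. Consider the closed convex sets $\{x\in F_r:(c^r)'x\le(c^r)'y_r\}$. If infinitely many of them left $B(\bar x;\varepsilon)$, they would contain points at distance exactly $\varepsilon$ from $\bar x$. A cluster point of these would be a second solution of $\pi$. Hence the sets are eventually nonempty compact subsets of the ball. $\square$

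## 3 The rigid set and optimality conditions

**Definition 3.1** *The rigid set of $\pi$ is $C=\{x\in\mathbb R^n:s(x)>-\infty\}$.*

This set is convex, but it need not be closed. By (3), all problems at finite distance from $\pi$ have the same rigid set, and it contains their feasible sets.

Assume $C\neq\emptyset$. Let $V$ be the linear subspace parallel to $\operatorname{aff}C$, and let $P$ be the orthogonal projection onto $V$. For $x\in C$ and $S\subset T$, put

$$N(x)=D(C;x)^0,\qquad L(x)=D(C;x)\cap(-D(C;x)),$$

$$K(x,S)=\operatorname{cone}\{a_t,\ t\in S\}+N(x).$$

We have $V^\perp\subset N(x)\subset L(x)^\perp$. In particular, $a_t$ can be replaced by $Pa_t$ in $K(x,S)$. By Carathéodory's theorem, each element of $K(x,S)$ can be represented with at most $n$ indices.

Each $x\in C$ lies in the relative interior of exactly one face $G$ of $C$ [13, Theorem 18.2]. Then $\operatorname{aff}G=x+L(x)$, and $N(\cdot)$ is constant on $\operatorname{ri}G$.

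For $x\in F$, let $A_V(x)$ be the set of limits of sequences $Pa_{t_r}$ with $s_{t_r}(x)\to0$, repetitions of indices being allowed. When $V=\mathbb R^n$, this is the set $A(x)$ of implicit active constraints used in [8] and [11].

The optimality conditions in the next two lemmas are versions of known formulas for the subdifferential of a supremum, in which the normal cone to its domain appears (see [9], [10], [4] and, for recent developments, [3]). We prove them in the form needed here.

**Lemma 3.2** *Let $x\in F$ and $\eta>0$.*

*(i) If $u\in D(C;x)$ and $a_t'u\ge0$ for all $t\in T_\eta(x)$, then $u\in D(F;x)$.*

*(ii) If SSC holds and $x\in F^*$, then $c\in\operatorname{cl}K(x,T_\eta(x))$.*

**Proof.** (i) Rescale $u$ so that $x+u\in C$. The constraints in $T_\eta(x)$ hold at $x+\tau u$ for all $\tau\ge0$. The others satisfy

$$s_t(x+\tau u)\ge(1-\tau)\eta+\tau s(x+u),\qquad 0\le\tau\le1,$$

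and the right-hand side is positive for small $\tau$.

(ii) By concavity there is $\hat x\in\operatorname{ri}C$ with $s(\hat x)>0$. We may decrease $\eta$ so that $\eta\le s(\hat x)$. Then $a_t'(\hat x-x)\ge0$ for $t\in T_\eta(x)$.

If the conclusion fails, separation gives $u\in N(x)^0=\operatorname{cl}D(C;x)$ with $c'u<0$ and $a_t'u\ge0$ for $t\in T_\eta(x)$. Since $\hat x-x\in\operatorname{ri}D(C;x)$, the vector $u+\theta(\hat x-x)$ belongs to $D(C;x)$ for every $\theta>0$. By (i), it belongs to $D(F;x)$. For small $\theta$ it is a descent direction, a contradiction. $\square$

Applying (i) at a point where $s>0$ shows that $\operatorname{aff}F=\operatorname{aff}C$ under SSC.

**Lemma 3.3** *Let $\pi$ satisfy SSC.*

*(i) There are $\hat x\in C$ and $\gamma,\kappa>0$ such that, for every $x\in C$,*

$$p'(\hat x-x)\ge\kappa\|p\|\quad\text{for all }p\in\{Pa_t,\ t\in T_\gamma(x)\}\cup PN(x), \tag{4}$$

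*and $(Pa_t)'(\hat x-x)\ge\gamma$ for all $t\in T_\gamma(x)$.*

*(ii) If $x\in F^*$, then $c\in\operatorname{cone}A_V(x)+N(x)$.*

**Proof.** (i) Take $\hat x\in\operatorname{ri}C$ with $s(\hat x)>0$. Since $s$ is continuous on $\operatorname{ri}C$, there are $\gamma,\kappa>0$ such that $s(\hat x-w)\ge2\gamma$ for all $w\in V$ of Euclidean norm at most $\kappa$. Then $p'(\hat x-w-x)$ is at least $\gamma$ for vectors $p$ of the first kind, and at least $0$ for those of the second. Take $w=0$, and then take $w$ of Euclidean norm $\kappa$ in the direction of $p$.

(ii) By Lemma 3.2(ii), for some $k\le n$,

$$Pc=\lim_r\Big(\sum_{i=1}^k\lambda_{ir}Pa_{t_{ir}}+P\nu_r\Big),$$

where $\lambda_{ir}\ge0$, $\nu_r\in N(x)$ and $s_{t_{ir}}(x)\to0$. Multiplying by $\hat x-x$ and using (i), we see that all the summands and all the $\lambda_{ir}$ are bounded. We may assume that they converge.

If $\lim_r\lambda_{ir}>0$, the limit of the $i$-th summand is in $\operatorname{cone}A_V(x)$. If $\lim_r\lambda_{ir}=0$, it is in $N(x)$, because for every $y\in C$

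$$\lambda_{ir}(Pa_{t_{ir}})'(y-x)\ge\lambda_{ir}\big(s(y)-s_{t_{ir}}(x)\big)\to0.$$

Finally, $\lim_rP\nu_r$ and $c-Pc$ belong to $N(x)$. $\square$

**Definition 3.4** *Given $\varepsilon>0$, we call $(x,S)$ an $\varepsilon$-pair if*

$$s(x)\ge-\varepsilon,\qquad S\subset T_\varepsilon(x),\qquad |S|\le n.$$

*The set $S$ may be empty. If also $\|x-\bar x\|\le\varepsilon$, we call it an $\varepsilon$-pair at $\bar x$.*

These pairs always refer to the nominal problem. The next two lemmas pass from pairs to perturbed problems and back. They use two familiar devices: activating selected constraints by moving $b$, and bounding multipliers by means of a Slater point.

**Lemma 3.5** *Let $(x,S)$ be an $\varepsilon$-pair, with $\varepsilon<\sigma$ and $\operatorname{dist}(c,\operatorname{bd}K(x,S))\le\varepsilon$. For every $\varepsilon_1>\varepsilon$ there is a canonical perturbation $\pi_1\notin\Pi_{SU}$ with $d(\pi_1,\pi)\le\varepsilon_1$.*

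**Proof.** Choose $c^1\in B(c;\varepsilon)\cap\operatorname{bd}K(x,S)$. Put $b_t^1=a_t'x$ for $t\in S$, and $b_t^1=b_t-\varepsilon_1$ otherwise. Then $d(\pi_1,\pi)\le\varepsilon_1$, $x\in F_1$, and $T_\eta^1(x)=S$ for $0<\eta<\varepsilon_1-\varepsilon$. Moreover, $\pi_1$ satisfies SSC, since $b^1\le b+\varepsilon$.

As $F_1\subset C$, we have $\operatorname{cl}K(x,S)\subset D(F_1;x)^0$. Lemma 3.2(ii), applied with each cost vector in $D(F_1;x)^0$, gives the reverse inclusion. Hence $c^1\in\operatorname{bd}D(F_1;x)^0$, so $x$ is a solution of $\pi_1$ that is not strongly unique. $\square$

**Lemma 3.6** *Let $\pi$ satisfy SSC and let $\bar x\in F$. There are $\Lambda>0$ and $\varepsilon_0\in\,]0,1/2]$ such that the following hold for every $\varepsilon\in\,]0,\varepsilon_0]$.*

*(i) Let $(x,S)$ be an $\varepsilon$-pair at $\bar x$, and let $v=\sum_{t\in S}\lambda_ta_t+\nu$, with $\lambda_t\ge0$ and $\nu\in N(x)$. If $\|v-c\|\le1$, then $\sum_{t\in S}\lambda_t\le\Lambda$.*

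*(ii) There is $\delta>0$, with $(\Lambda+1)\delta\le\varepsilon/2$, having the following property. If $d(\pi_1,\pi)\le\delta$, $x\in F_1^*\cap B(\bar x;\varepsilon)$ and $\eta>0$, then there is $S\subset T_\eta^1(x)$ such that $(x,S)$ is an $\varepsilon$-pair at $\bar x$ and $\operatorname{dist}(c,K(x,S))\le\varepsilon$.*

**Proof.** Fix $\hat x$ with $\beta:=s(\hat x)>0$. Let $R$ be the maximum of $1+\|x\|_1+\|\hat x\|_1$ over $B(\bar x;1)$, and put

$$\Lambda=\frac{2R(\|c\|+1)}{\beta},\qquad\varepsilon_0=\min\Big\{\frac12,\frac\beta4\Big\},\qquad\delta=\frac{\varepsilon}{2(R+\Lambda+1)}.$$

Suppose that $d(\pi_1,\pi)\le\delta$, $x\in C\cap B(\bar x;1)$, and $S\subset T^1_\varepsilon(x)$ is finite. By (3), $(a_t^1)'(\hat x-x)\ge\beta-R\delta-\varepsilon\ge\beta/2$ for $t\in S$. Consequently, if $v=\sum_{t\in S}\lambda_ta_t^1+\nu\in B(c;1)$, with $\lambda_t\ge0$ and $\nu\in N(x)$, then

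$$\sum_{t\in S}\lambda_t\le\frac2\beta\,v'(\hat x-x)\le\Lambda. \tag{5}$$

Taking $\pi_1=\pi$ proves (i).

In (ii) we may assume $\eta\le\varepsilon/2$. Since $\pi_1$ satisfies SSC, Lemma 3.2(ii) gives $S\subset T_\eta^1(x)$ with $|S|\le n$, and a vector $v$ of the above form with $\|v-c^1\|\le\eta$. Replacing $a_t^1$ by $a_t$ in $v$ and using (5), we obtain

$$\operatorname{dist}(c,K(x,S))\le\delta+\eta+\Lambda\delta\le\varepsilon.$$

Finally, (3) gives $s(x)\ge-R\delta\ge-\varepsilon$, and $s_t(x)\le\eta+R\delta\le\varepsilon$ for $t\in S$. $\square$

## 4 Geometric Nürnberger condition and stable strong uniqueness

**Definition 4.1** *$\pi$ satisfies the geometric Nürnberger condition (GNC) at $\bar x\in F^*$ if there is $\varepsilon>0$ such that*

$$\operatorname{dist}(c,\operatorname{bd}K(x,S))>\varepsilon\quad\text{for every $\varepsilon$-pair $(x,S)$ at }\bar x.$$

The inequality remains valid when $\varepsilon$ is decreased.

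**Theorem 4.2** *Let $\pi\in\Pi$ and $\bar x\in F^*$. The following statements are equivalent:*

*(i) $\pi\in\operatorname{int}\Pi_{SU}$.*

*(ii) All sufficiently small canonical perturbations of $\pi$ belong to $\Pi_{SU}$.*

*(iii) $\pi$ satisfies SSC, and GNC holds at $\bar x$.*

*(iv) There is $\alpha>0$ such that every $\pi_1$ close enough to $\pi$ has a solution $x^1$ with*

$$(c^1)'(y-x^1)\ge\alpha\|y-x^1\|_1\quad\text{for all }y\in F_1.$$

**Proof.** The implications (iv) $\Rightarrow$ (i) $\Rightarrow$ (ii) are immediate. Statement (ii) implies SSC, and then it implies GNC by Lemma 3.5.

Assume (iii). Let GNC hold with $\varepsilon\le\varepsilon_0$, and take $\Lambda$ and $\delta$ from Lemma 3.6. We claim that, if $d(\pi_1,\pi)\le\delta$ and $x\in F_1^*\cap B(\bar x;\varepsilon)$, then

$$(c^1)'(y-x)\ge\frac\varepsilon2\|y-x\|_1\quad\text{for all }y\in F_1. \tag{6}$$

Fix $y\in F_1$ and $\eta>0$, and take $S$ from Lemma 3.6(ii). By GNC and (2), $B(c;\varepsilon)\subset K(x,S)$. Choose $z$ with $\|z\|\le1$ and $z'(y-x)=\|y-x\|_1$. By Lemma 3.6(i),

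$$c-\varepsilon z=\sum_{t\in S}\lambda_ta_t+\nu,\qquad\lambda_t\ge0,\quad\sum_{t\in S}\lambda_t\le\Lambda,\quad\nu\in N(x).$$

Since $y\in C$, we have $\nu'(y-x)\ge0$. For $t\in S$,

$$a_t'(y-x)\ge s_t^1(y)-s_t^1(x)-\delta\|y-x\|_1\ge-\eta-\delta\|y-x\|_1.$$

Therefore

$$(c^1)'(y-x)\ge\big(\varepsilon-(\Lambda+1)\delta\big)\|y-x\|_1-\Lambda\eta.$$

Letting $\eta\to0$ proves (6).

For $\pi_1=\pi$, (6) gives $F^*=\{\bar x\}$. By Lemma 2.1, every $\pi_1$ close enough to $\pi$ has a solution in $B(\bar x;\varepsilon)$. Thus (iv) holds with $\alpha=\varepsilon/2$. $\square$

The same cones determine exactly how far $b$ and $c$ can be moved. Define

$$\rho=\inf\{\varepsilon>0:\operatorname{dist}(c,\operatorname{bd}K(x,S))\le\varepsilon\text{ for some $\varepsilon$-pair }(x,S)\}.$$

**Theorem 4.3** *If $\pi$ is solvable, then*

$$\inf\{d(\pi_1,\pi):\pi_1=(a,b^1,c^1)\notin\Pi_{SU}\}=\min\{\sigma,\rho\}.$$

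**Proof.** Adding a constant greater than $\sigma$ to $b$ makes the problem inconsistent. If $\rho<\sigma$, Lemma 3.5 applies for every $\varepsilon\in\,]\rho,\sigma[$. This proves "$\le$".

Conversely, let $\pi_1$ be canonical, with $\delta:=d(\pi_1,\pi)<\varepsilon<\min\{\sigma,\rho\}$. Choose $\hat x$ with $s(\hat x)>\varepsilon$. The problem $\pi_2=(a,b^1,c)$ satisfies SSC and has feasible set $F_1$.

Suppose that $x\in F_2^*$, and let $0<\eta<\varepsilon-\delta$. Lemma 3.2(ii) gives an $\varepsilon$-pair $(x,S)$ with $S\subset T^2_\eta(x)$ and $\operatorname{dist}(c,K(x,S))\le\varepsilon$. Since $\varepsilon<\rho$, (2) shows that every $v\in B(c;\varepsilon)$ belongs to $K(x,S)$. Its multipliers have sum at most $v'(\hat x-x)/(s(\hat x)-\varepsilon)$. Hence

$$v'(y-x)\ge-\eta\,\frac{v'(\hat x-x)}{s(\hat x)-\varepsilon}\quad\text{for all }y\in F_1.$$

Letting $\eta\to0$ gives $B(c;\varepsilon)\subset D(F_1;x)^0$. So $x$ is the strongly unique solution of $\pi_1$.

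It remains to show that $F_2^*\ne\emptyset$. The preceding argument with $\pi_1=\pi$ shows that $F^*$ is a singleton. Thus no $u\ne0$ satisfies $c'u\le0$ and $a_t'u\ge0$ for all $t$. It follows that the sublevel sets of the consistent problem $\pi_2$ are compact. $\square$

## 5 Algebraic Nürnberger condition and stable uniqueness

**Definition 5.1** *$\pi$ satisfies the algebraic Nürnberger condition (ANC) at $\bar x\in F^*$ if there is $\varepsilon>0$ such that, for every $\varepsilon$-pair $(x,S)$ at $\bar x$ with $\operatorname{dist}(c,K(x,S))\le\varepsilon$,*

$$\max_{t\in S}|a_t'u|\ge\varepsilon\|u\|_1\quad\text{for all }u\in L(x).$$

*The maximum over the empty set is taken to be zero.*

In words, gradients that almost certify optimality at $x$ must have full rank, uniformly, on the smallest face of $C$ containing $x$. Here too $\varepsilon$ can be decreased.

**Theorem 5.2** *Let $\pi\in\Pi$ and $\bar x\in F^*$. Then $\pi\in\operatorname{int}\Pi_U$ if and only if $\pi$ satisfies SSC and ANC holds at $\bar x$.*

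**Proof.** Assume SSC and ANC, with $\varepsilon\le\varepsilon_0$, and take $\delta$ from Lemma 3.6. Suppose that $d(\pi_1,\pi)\le\delta$ and that $\pi_1$ has two solutions, one of them in $B(\bar x;\varepsilon/2)$. Then $F_1^*$ contains a segment $[x-\tau u,x+\tau u]$ with $x\in B(\bar x;\varepsilon)$, $\tau>0$ and $\|u\|_1=1$. In particular, $u\in L(x)$.

Apply Lemma 3.6(ii) with $\eta=\tau\delta$. For $t\in S$, feasibility of both endpoints gives $\tau|(a_t^1)'u|\le s_t^1(x)\le\tau\delta$. Thus $|a_t'u|\le2\delta<\varepsilon$, contrary to ANC. It follows first that $F^*=\{\bar x\}$ and then, by Lemma 2.1, that $\pi\in\operatorname{int}\Pi_U$.

Conversely, SSC is necessary, so assume that SSC holds and ANC fails. For every $\varepsilon\in\,]0,\varepsilon_0]$ there are an $\varepsilon$-pair $(x,S)$ at $\bar x$, a vector $u\in L(x)$ with $\|u\|_1=1$, multipliers $\lambda_t\ge0$ and $\nu\in N(x)$ such that

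$$|a_t'u|<\varepsilon\quad(t\in S),\qquad\Big\|c-\sum_{t\in S}\lambda_ta_t-\nu\Big\|\le2\varepsilon.$$

By Lemma 3.6(i), $\sum_{t\in S}\lambda_t\le\Lambda$. Choose $z$ with $\|z\|=1=z'u$, and define

$$\begin{aligned}
&a_t^1=a_t-(a_t'u)z,&&b_t^1=(a_t^1)'x,&&t\in S,\\
&a_t^1=a_t,&&b_t^1=b_t-2\varepsilon,&&t\notin S,
\end{aligned}$$

and $c^1=\sum_{t\in S}\lambda_ta_t^1+\nu$. Then $d(\pi_1,\pi)\le\varepsilon\max\{2+\Lambda,1+\|x\|_1\}$, which tends to zero with $\varepsilon$.

The point $x$ is feasible for $\pi_1$, and the representation of $c^1$ shows that it is optimal. Since $T^1_{\varepsilon/2}(x)=S$ and $(a_t^1)'u=0$ for $t\in S$, Lemma 3.2(i) gives $\pm u\in D(F_1;x)$. Finally, $(c^1)'u=0$ because $\nu\in L(x)^\perp$. Hence $\pi_1\notin\Pi_U$. $\square$

Stable uniqueness always forces strong uniqueness along the smallest face of $C$ containing the solution.

**Proposition 5.3** *If $\pi\in\operatorname{int}\Pi_U$ and $F^*=\{x\}$, then $x$ is the strongly unique minimizer of the objective on $F\cap(x+L(x))$.*

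**Proof.** Otherwise there are points $y_r\ne x$ in this set such that $(y_r-x)/\|y_r-x\|_1$ converges to some $u\in L(x)$ with $c'u=0$. Every $p\in A_V(x)$ satisfies $p'(y_r-x)\ge0$, so $p'u\ge0$.

By Lemma 3.3(ii), $c=\sum_{i=1}^k\lambda_ip_i+\nu$, with $0\le k\le n$, $\lambda_i>0$, $p_i\in A_V(x)$ and $\nu\in N(x)$. Since $c'u=\nu'u=0$, all the $p_i'u$ vanish. Approximate each $p_i$ by a vector $Pa_{t_i}$ with $s_{t_i}(x)$ small, and note that $a_{t_i}'u=(Pa_{t_i})'u$. For any given $\varepsilon$, this produces an $\varepsilon$-pair $(x,\{t_1,\dots,t_k\})$ violating ANC, contrary to Theorem 5.2. $\square$

**Theorem 5.4** *Let $\bar x\in F^*$, and suppose that some neighborhood of $\bar x$ meets at most countably many faces of $C$. Then $\pi\in\operatorname{int}\Pi_U$ if and only if $\pi\in\operatorname{int}\Pi_{SU}$.*

**Proof.** Only one implication needs proof. Let $\pi\in\operatorname{int}\Pi_U$. By Lemma 2.1, there is $\delta>0$ such that every problem at distance less than $\delta$ from $\pi$ belongs to $\operatorname{int}\Pi_U$ and has its solution in the given neighborhood. Fix such a problem $\pi_1$. For $v\in W:=\operatorname{int}B(c;\delta)$, let $x(v)$ be the solution of $(a^1,b^1,v)$. By Lemma 2.1, $x(\cdot)$ is continuous.

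Let $G$ be a face of $C$. By Proposition 5.3, each point of $x(W)\cap\operatorname{ri}G$ is the unique minimizer on $F_1\cap\operatorname{aff}G$ for a nonempty open set of cost vectors. Distinct points give disjoint open sets, so $x(W)\cap\operatorname{ri}G$ is countable.

Thus $x(W)$ is countable and connected, and so it consists of a single point $x^1$. Then $c^1\in W\subset D(F_1;x^1)^0$, and $\pi_1\in\Pi_{SU}$. $\square$

## 6 A point-based Nürnberger condition and its limits

GNC and ANC involve points near $\bar x$. We now give cases in which $\bar x$ alone suffices. Assume SSC, and let $\widehat A(\bar x)$ be the set of limits of sequences

$$Pa_{t_r}/\|Pa_{t_r}\|\quad\text{with}\quad s_{t_r}(\bar x)\to0.$$

The denominators are eventually nonzero by Lemma 3.3(i). Activity is measured here *before* normalization, in contrast with the rescalings of [8, Section 5].

**Definition 6.1** *$\pi$ satisfies the point-based Nürnberger condition (PNC) at $\bar x\in F^*$ if*

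$$c\notin\operatorname{cone}\{p_1,\dots,p_k\}+E$$

*whenever $k\ge0$, $p_1,\dots,p_k\in\widehat A(\bar x)$, $E$ is a nonempty face of $N(\bar x)$, and $k+\dim E<n$.*

We say that $C$ is *polyhedral near* $\bar x$ if $C\cap Q=(\bar x+H)\cap Q$ for a polyhedral convex cone $H$ and a ball $Q=B(\bar x;q)$ with $q>0$.

**Theorem 6.2** *Let $\pi$ satisfy SSC and let $\bar x\in F^*$.*

*(i) If $C$ is polyhedral near $\bar x$, then $\pi\in\operatorname{int}\Pi_{SU}$, $\pi\in\operatorname{int}\Pi_U$, and PNC at $\bar x$ are equivalent.*

*(ii) If $\dim F\le2$, then $\pi\in\operatorname{int}\Pi_{SU}$ if and only if PNC holds at $\bar x$.*

**Proof.** In case (i), only finitely many faces of $C$ meet $\operatorname{int}Q$. By Theorems 4.2 and 5.4, it therefore suffices in both cases to prove that GNC and PNC are equivalent. Note that GNC fails exactly when there are $\varepsilon_r$-pairs $(x_r,S_r)$ and vectors $c_r$ with

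$$\varepsilon_r\to0,\qquad x_r\to\bar x,\qquad c_r\in\operatorname{bd}K(x_r,S_r),\qquad c_r\to c. \tag{7}$$

(i) For $x\in C\cap\operatorname{int}Q$ we have $N(x)=H^0\cap(x-\bar x)^\perp$. The nonempty faces of $N(\bar x)=H^0$ are the finitely many cones $H^0\cap w^\perp$, $w\in H$. All of them contain $V^\perp$.

Suppose that PNC fails for $p_1,\dots,p_k$ and $E=H^0\cap w^\perp$. Given $\varepsilon>0$, approximating the $p_i$ gives a set $S$ of at most $k$ indices with $s_t(\bar x)<\varepsilon$ for $t\in S$ and

$$\operatorname{dist}(c,\operatorname{cone}\{a_t,\ t\in S\}+E)<\varepsilon.$$

Put $x=\bar x+\tau w$. For small $\tau>0$, we have $N(x)=E$, and concavity of $s$ shows that $(x,S)$ is an $\varepsilon$-pair at $\bar x$. The cone $K(x,S)$ has dimension less than $n$, so it is contained in its boundary. Hence GNC fails.

Conversely, assume (7). For large $r$, $K(x_r,S_r)$ is polyhedral. Take a supporting hyperplane $u^\perp$ at $c_r$. All the terms of a representation of $c_r$ lie in this hyperplane. Thus we can write

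$$c_r=\sum_{t\in I}\lambda_ta_t+\nu,\qquad\lambda_t\ge0,\quad\nu\in E, \tag{8}$$

where $I\subset S_r$, $E$ is a face of $N(x_r)$, and $\{a_t,\ t\in I\}\cup E\subset u^\perp$. Choose such a representation with $|I|+\dim E$ minimal. Then all $\lambda_t>0$ and $\nu\in\operatorname{ri}E$.

The vectors $a_t$, $t\in I$, are linearly independent modulo $\operatorname{span}E$. Otherwise there is a relation $\sum_{t\in I}\mu_ta_t+\omega=0$, with $\omega\in\operatorname{span}E$ and some $\mu_t>0$. Subtracting increasing multiples of it from (8), we either annihilate a coefficient or reach the relative boundary of $E$, contrary to minimality. Hence $|I|+\dim E<n$. Passing to a subsequence, we may assume that $k=|I|$ and $E$ do not depend on $r$.

The concave function $s$ is finite on the polytope $C\cap Q$, so $s\ge-M$ there for some $M$. Write $x_r=(1-\tau_r)\bar x+\tau_ry_r$, with $y_r\in C\cap Q$ and $\tau_r=\|x_r-\bar x\|/q\to0$. For $t\in S_r$,

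$$\varepsilon_r\ge s_t(x_r)\ge(1-\tau_r)s_t(\bar x)-\tau_rM.$$

So the slacks at $\bar x$ of the indices in (8) tend to zero. Apply $P$ to (8). By (4), its summands are bounded. Passing to the limit along a subsequence gives $c\in\operatorname{cone}\{p_1,\dots,p_k\}+E$ with $p_i\in\widehat A(\bar x)$. Thus PNC fails.

(ii) If $\dim F\le1$, then $C$ is a point or an interval, and (i) applies. Let $\dim F=2$. All the cones involved contain $V^\perp$, so after projecting onto $V$ we may assume $V=\mathbb R^n=\mathbb R^2$. Then PNC fails if and only if

$$c\in\operatorname{bd}N(\bar x)\qquad\text{or}\qquad c\in\operatorname{cone}\{p\}\ \text{ for some }p\in\widehat A(\bar x). \tag{9}$$

In the first case, the pair $(\bar x,\emptyset)$ violates GNC. In the second, we argue as in (i), with $E=\{0\}$ and $\bar x+w\in\operatorname{int}C$.

Conversely, assume (7). Closed convex cones in the plane are polyhedral, so $c_r\in K(x_r,S_r)$. All the terms of a representation of $c_r$ lie on a supporting line. Passing to a subsequence, we may therefore assume one of the following:

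(a) $c_r=\lambda_ra_{t_r}$, with $\lambda_r>0$, $t_r\in S_r$ and $s_{t_r}(\bar x)\to0$;

(b) $c_r=\lambda_ra_{t_r}$, with $\lambda_r>0$, $t_r\in S_r$ and $s_{t_r}(\bar x)\ge\mu>0$;

(c) $c_r\in\operatorname{bd}N(x_r)$.

Case (a) gives the second alternative in (9). In case (b), $a_{t_r}'(x_r-\bar x)\le\varepsilon_r-\mu$. Hence $\|a_{t_r}\|\to\infty$ and $\lambda_r\to0$. Since $c_r'(y-x_r)\ge\lambda_r(s(y)-\varepsilon_r)$ for $y\in C$, we get $c\in N(\bar x)$. In case (c), $c\in N(\bar x)$ follows directly by taking limits.

In both (b) and (c), for large $r$, either $x_r=\bar x$ and $c_r\in\operatorname{bd}N(\bar x)$, or $x_r\ne\bar x$ and $c_r'(x_r-\bar x)\le0$. Either way $c_r\notin\operatorname{int}N(\bar x)$. Hence $c\in\operatorname{bd}N(\bar x)$. $\square$

**Remark 6.3** Suppose that SSC holds and $\bar x\in F^*\cap\operatorname{int}C$. Then $N(\bar x)=\{0\}$, and the almost active gradients at $\bar x$ are bounded and bounded away from zero. So PNC says that $c$ is not a nonnegative combination of fewer than $n$ elements of $A(\bar x)$. By Lemma 3.3(ii), this is ENC: some $n$ elements of $A(\bar x)$ generate a cone containing $c$, and every such cone contains $c$ in its interior. The theorem of [11] is thus contained in the case $C=\mathbb R^n$.

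Theorem 6.2(i) also decides three examples of [8] for which ENC gives the wrong answer.

- In Example 3.3 there, $C=\{x_3=0\}$, $\widehat A(0)=\{(\pm1,1,0)\}$ and $c=(0,1,0)$, so PNC holds.
- In Example 3.4, $C$ is a half-plane and $c\in N(0)$, so PNC fails.
- In Example 5.5, $C$ is a triangle, $\widehat A(0)=\emptyset$ and $c\in\operatorname{int}N(0)$, so PNC holds.

In the last example $A(0)$ is empty. Hence boundedness of $A(\bar x)$ alone does not make ENC necessary, contrary to the statement of [8, Theorem 3.5].

The next example shows that nearby points cannot be avoided in dimension three.

**Example 6.4** Write a nonempty closed convex set $X$ as $\{x:p_j'x\ge q_j,\ j\in\mathbb N\}$. Following the construction used in [5] and [8], describe it by

$$kp_j'x\ge kq_j-1,\qquad j,k\in\mathbb N. \tag{10}$$

The infimum of these slacks is at least $1$ on $X$ and is $-\infty$ elsewhere.

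Let $n=3$ and $c=(0,1,1)$. Denote by $\pi(X)$ the problem with constraints (10) and the additional constraint $x_2\ge0$, whose index is $t_0$ and whose gradient is $e_2=(0,1,0)$. Its rigid set is $X$, and its $\varepsilon$-pairs with $\varepsilon<1$ have $S\subset\{t_0\}$. Consider

$$X_1=\{x:x_3\ge|x_1|+x_2^2\},\qquad X_2=\Big\{x:x_3\ge\sqrt{x_1^2+x_2^4}+x_1^2+x_2^2\Big\}.$$

Put $\pi_1=\pi(X_1)$ and $\pi_2=\pi(X_2)$. Fix an integer $m\ge2$, and obtain $\pi_3$ from $\pi_1$ by adding

$$k^3x_3-2k^2x_2\ge-k,\qquad k=m,m+1,\dots \tag{11}$$

On $X_1$, the slack of (11) is at least $k(kx_2-1)^2$. So $\pi_3$ and $\pi_1$ have the same feasible set and the same rigid set.

All three problems satisfy SSC at $(0,1,3)$, and all three have

$$\widehat A(0)=\{e_2\},\qquad N(0)=\operatorname{cone}\{(1,0,1),(-1,0,1)\}.$$

Thus $0$ is their strongly unique solution, and PNC holds there. Their stability properties are nevertheless all different.

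*(a) $\pi_1\in\operatorname{int}\Pi_{SU}$.* For $x\in X_1$, $N(x)$ is generated by none, one or both of the vectors $(\pm1,-2x_2,1)$. For $S\subset\{t_0\}$, it follows that

$$\operatorname{bd}K(x,S)\subset\{v:v_3=|v_1|\}\cup\{v:v_2+2x_2v_3=0\}.$$

Hence GNC holds with $\varepsilon=1/10$.

*(b) $\pi_2\in\operatorname{int}\Pi_U\setminus\operatorname{int}\Pi_{SU}$.* The set $X_2$ is the epigraph of a strictly convex function, so $L(x)=\{0\}$ on its boundary. At interior points, $K(x,S)\subset\operatorname{cone}\{e_2\}$, which is at distance $1$ from $c$. Thus ANC holds. At $x=(0,\tau,2\tau^2)$, with $\tau>0$, the cone $K(x,\{t_0\})=\operatorname{cone}\{e_2,(0,-4\tau,1)\}$ is two-dimensional and contains $c$. Letting $\tau\to0$ shows that GNC fails.

*(c) $\pi_3\notin\operatorname{int}\Pi_U$.* At $x=(0,k^{-1},k^{-2}+k^{-4})\in\operatorname{int}X_1$, both $t_0$ and the $k$-th constraint in (11) have slack $1/k$. Their gradients generate a cone containing $c$ and are orthogonal to $(1,0,0)\in L(x)$. Thus ANC fails.

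The constraints (11) have slack at least $m$ at the solution. Consequently, neither kind of stability is determined by $c$, $F$, $C$ and the constraints whose slack at the solution is below a prescribed bound.

## 7 A generic result and absolute stability

The next theorem contains the generic result of [7], where $C=\mathbb R^n$ has just one nonempty face.

**Theorem 7.1** *Let $|T|\ge n$. If $\pi$ is solvable and $C$ has at most countably many faces, then $\pi\in\operatorname{cl}\operatorname{int}\Pi_{SU}$.*

**Proof.** We make four arbitrarily small perturbations, keeping the notation $\pi$ after each of the first three. None of them changes $C$.

*Step 1.* Solvability and separation give $c\in\operatorname{cl}\operatorname{cone}\{a_t,\ t\in T\}$. Approximate $c$ by a combination of the gradients of $n$ distinct indices with positive coefficients. Move these gradients slightly to make them independent, and take the resulting combination as the cost. Then lower all the $b_t$ slightly so that $s>0$ at the original solution.

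Now SSC holds, and the cost is interior to a cone generated by $n$ gradients. Both properties are open, and the second makes the sublevel sets compact. So all nearby problems are solvable and satisfy SSC.

*Step 2.* Fix $x_0\in C$. On $\operatorname{aff}C$ we have

$$s_t(x)=p_t'(x-x_0)-q_t,\qquad p_t=Pa_t,\quad q_t=-s_t(x_0).$$

A change $(\Delta p_t,\Delta q_t)\in V\times\mathbb R$ is produced by adding $(\Delta p_t,\ (\Delta p_t)'x_0+\Delta q_t)$ to $(a_t,b_t)$. We can therefore round all the $(p_t,q_t)$ to a fine lattice in $V\times\mathbb R$. This divides $T$ into countably many classes $j\in J$, according to the common value $(p^j,q^j)$.

Next shift the $q^j$ by independent random amounts, uniformly distributed in one small interval. For a nonempty face $G$ and any $\dim G+1$ classes, the equations $(p^j)'(x-x_0)=q^j$ have a common solution in $\operatorname{aff}G$ with probability zero. There are countably many such events. So we can fix the shifts in such a way that, for every face $G$, at most $\dim G$ classes are active at each point of $G$.

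Every bounded set still contains $(p^j,q^j)$ for only finitely many $j$. Hence, for $x\in F$, $A_V(x)$ consists of the vectors $p^j$ of the classes active at $x$.

*Step 3.* Let $N_G$ be the value of $N(\cdot)$ on $\operatorname{ri}G$. There are countably many cones $\operatorname{cone}\{p^j,\ j\in I\}+N_G$ with $I\subset J$ finite, and their boundaries have measure zero. Move $c$ off all these boundaries.

Take $x\in F^*$, with $x\in\operatorname{ri}G$, and let $S$ contain one index from each class active at $x$. By Lemma 3.3(ii), $c\in K(x,S)$, and so $c\in\operatorname{int}K(x,S)$. Since $N_G\subset L(x)^\perp$,

$$n\le|S|+\dim N_G\le\dim G+(n-\dim G).$$

Thus $|S|=\dim G$, $\operatorname{span}N_G=L(x)^\perp$, and the $a_t$, $t\in S$, form a basis modulo $L(x)^\perp$. Consequently there is a unique decomposition

$$c=\sum_{t\in S}\lambda_ta_t+\nu,\qquad\text{with }\lambda_t>0,\quad\nu\in\operatorname{ri}N_G. \tag{12}$$

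*Step 4.* Lower $b_t$ by a small $\delta>0$ for all $t\notin S$, and call the result $\pi_1$. Let $\pi_2$ be close enough to $\pi_1$. The system $s_t^2(y)=0$, $t\in S$, is nonsingular on $\operatorname{aff}G$, so it has a solution $y\in\operatorname{ri}G$ close to $x$.

For $t\notin S$ we have $s_t^1(y)\ge\delta+s(y)$. The restriction of $s$ to $\operatorname{ri}G$ is continuous and $s(x)\ge0$, so (3) gives $y\in F_2$. The decomposition (12) depends continuously on the cost and on the gradients indexed by $S$. Therefore

$$c^2\in\operatorname{int}\big(\operatorname{cone}\{a_t^2,\ t\in S\}+N_G\big)\subset\operatorname{int}D(F_2;y)^0.$$

Hence $\pi_1\in\operatorname{int}\Pi_{SU}$. $\square$

The hypothesis on the faces cannot be dropped from Theorems 5.4 and 7.1. In [8, Example 6.4], $C$ is a disk and it is the feasible set of all nearby problems. These problems have unique solutions, but none has a strongly unique one.

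Finally, a consistent problem is called *absolutely stable* in [8] if its feasible set is constant on a neighborhood. Theorem 6.1 of [8] characterizes this property for bounded $F$ by two conditions, one on $F$ and one on its complement. The rigid set allows us to remove both the boundedness and the second condition.

**Proposition 7.2** *A consistent problem $\pi$ is absolutely stable if and only if there is $\varepsilon>0$ such that*

$$a_t'x-b_t\ge\varepsilon(1+\|x\|_1)\quad\text{for all }x\in F,\ t\in T. \tag{13}$$

*In that case $F=C$.*

**Proof.** Assume (13), and suppose that there is $y\in C\setminus F$. Let $x$ be the last feasible point on a segment from a point of $F$ to $y$. Since $T_{\varepsilon/2}(x)=\emptyset$, Lemma 3.2(i) gives $y-x\in D(F;x)$, a contradiction. Hence $F=C$. If $d(\pi_1,\pi)\le\varepsilon$, then (3) gives $F\subset F_1\subset C=F$.

Conversely, suppose that (13) fails for a given $\varepsilon$ at some $x$ and $t$. Choose $z$ with $\|z\|\le1$ and $z'x=\|x\|_1$. Replacing $(a_t,b_t)$ by $(a_t-\varepsilon z,b_t+\varepsilon)$ is a perturbation of size $\varepsilon$ that makes $x$ infeasible. $\square$
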